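# Quantum Subentropy: Firm Subadditivity and a Sharp Bound on Geometric Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subentropy of a state is the information that a measurement in a Haar-random basis extracts from any ensemble of pure states with that average. We prove that, for finite ensembles of pure states in finite dimensions, no channel applied before the measurement can increase this information. Equivalently, subentropy is firmly subadditive: for every finite-dimensional bipartite state and every finite measurement on the conditioning system, conditional subentropy is at most the average subentropy of the posterior states. Patil recently proved this comparison when the unmeasured system is classical. We remove that restriction, obtain an explicit remainder, and determine all equality cases. As a consequence, the difference between local and global subentropy gives a sharp lower bound on the geometric measure of entanglement, which contains Patil's bound on discrimination error. The proofs rest on a trace inequality for pure decompositions that holds for all positive trace-preserving maps. It also gives firm subadditivity for the one-parameter Nichols–Wootters family and for Tsallis entropies of order $1<p<2$, one of two ranges left open by Coles.

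## 1. Introduction

### 1.1. Subentropy and quantum labels

A receiver is handed a pure state $\psi_y$, drawn with probability $q_y$, and measures it in a Haar-random basis. Jozsa, Robb, and Wootters [1] showed that the information gained about $y$ is the subentropy $Q(\rho)$ of the average state. The receiver could first process the signal, for example by cloning it approximately or compressing it to fewer dimensions. Data processing does not exclude an improvement, because the final measurement is prescribed rather than optimized. For mixed signals an improvement does occur, since discarding a noisy subsystem can make the random measurement more informative. We ask whether preprocessing can ever help for pure signals.

The question has a second form, suggested by recent work of Patil [2]. That paper settles two conjectures of Datta, Dorlas, Jozsa, and Benatti [3]: subadditivity of $Q$, proved independently by Zhang, Zhang, and Ma [4], and a comparison with conditional min-entropy. Both follow there from one inequality. If $X$ is a classical label and $B$ is quantum side information, then $Q(\rho_{XB})-Q(\rho_B)$ is at most the average subentropy of the posteriors of any measurement on $B$ [2, Proposition 6]. Does this remain true when the label is itself a quantum system?

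For a general entropy, Coles [5] calls this property *firm subadditivity* and shows that it is equivalent to monotonicity of the associated Holevo quantity on pure ensembles. The two questions are therefore the same. For the von Neumann entropy the property follows from strong subadditivity, which subentropy violates [2,4]. Subadditivity alone does not imply it [5].

We prove that subentropy is firmly subadditive. This supplies a form of data processing that survives the failure of strong subadditivity. It also turns the discrimination bound of [2] into an entanglement bound for arbitrary bipartite states.

### 1.2. Definitions and main results

All Hilbert spaces are finite-dimensional, all ensembles and measurements are finite, and $\log$ is the natural logarithm. Terms of probability zero are omitted. We write $\psi=|\psi\rangle\langle\psi|$ for a pure state, and identify scalars with multiples of the identity.

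We use the determinant formula for subentropy ([6]; [2, Lemma 3] with $t=1/s$):

$$
Q(\rho)=\int_0^\infty\bigl[w_0(s)-w_\rho(s)\bigr]\,ds,\qquad
w_\rho(s)=\frac1{\det(I+\rho/s)},\qquad w_0(s)=\frac{s}{1+s}. \tag{1}
$$

Here $w_0$ is the kernel of any pure state. The remainder in our inequalities is

$$
\Gamma(\rho,\tau)=\int_0^\infty\frac{[w_0(s)-w_\rho(s)]\,[w_0(s)-w_\tau(s)]}{w_0(s)}\,ds. \tag{2}
$$

It is zero when either state is pure, and strictly positive otherwise.

When a state $\tau$ in dimension $d$ is measured in a Haar-random basis, the mean Shannon entropy of the outcome is $Q(\tau)+\sum_{k=2}^d1/k$ [1]. For an ensemble $\{q_y,\sigma_y\}$ with average $\sigma$, the mutual information between the label and the record of basis and outcome is therefore

$$
Q(\sigma)-\sum_yq_yQ(\sigma_y). \tag{3}
$$

**Theorem 1 (Preprocessing bound).** *Let $\rho=\sum_yq_y\psi_y$ be the average of an ensemble of pure states. Let $\mathcal N$ be a positive trace-preserving linear map, and put $\sigma_y=\mathcal N(\psi_y)$ and $\sigma=\mathcal N(\rho)$. Then*

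$$
Q(\sigma)-\sum_yq_yQ(\sigma_y)\ \le\ Q(\rho)-\sum_yq_y\Gamma(\rho,\sigma_y)\ \le\ Q(\rho). \tag{4}
$$

*The outer terms are equal exactly when $\rho$ is pure, or when every $\sigma_y$ is pure and $\sigma$ has the same nonzero spectrum as $\rho$.*

The input and output dimensions may differ, and neither unitality nor complete positivity is assumed.

For a bipartite state, put $Q(A|B)=Q(\rho_{AB})-Q(\rho_B)$. A positive operator-valued measure (POVM) $\{F_y\}$ on $B$ has outcome probabilities and posterior states

$$
q_y=\operatorname{Tr}(F_y\rho_B),\qquad \rho_A^y=q_y^{-1}\operatorname{Tr}_B\bigl[(I\otimes F_y)\rho_{AB}\bigr].
$$

**Theorem 2 (Firm subadditivity).** *For every state $\rho_{AB}$ and every POVM on $B$,*

$$
Q(A|B)\ \le\ \sum_yq_y\bigl[Q(\rho_A^y)-\Gamma(\rho_B,\rho_A^y)\bigr]\ \le\ \sum_yq_yQ(\rho_A^y). \tag{5}
$$

*The outer terms are equal exactly when $\rho_B$ is pure, or when every posterior is pure and*

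$$
\rho_{AB}=\sum_x|a_x\rangle\langle a_x|\otimes B_x \tag{6}
$$

*for unit vectors $a_x$ and operators $B_x\ge0$ with pairwise orthogonal supports. The vectors $a_x$ need not be orthogonal.*

The POVM with one outcome gives subadditivity and its equality cases. Taking $A$ classical gives the upper bound in [2, Proposition 6].

Our third result concerns the geometric measure of entanglement [7],

$$
E_G(\rho_{AC})=\min\sum_yq_y\bigl(1-\|\operatorname{Tr}_A\psi_y\|_\infty\bigr),
$$

where the minimum runs over pure decompositions $\rho_{AC}=\sum_yq_y\psi_y$. It equals one minus the largest squared fidelity with a separable state [8]. As in [2], define

$$
\Phi_n(e)=Q\Bigl(1-e,\frac e{n-1},\ldots,\frac e{n-1}\Bigr).
$$

On $[0,1-1/n]$ this curve is strictly increasing and satisfies $\Phi_n(e)\le e$ [2, Section 3.3].

**Theorem 3 (Sharp entanglement bound).** *Let $n=\min\{\dim A,\dim C\}\ge2$. For every state $\rho_{AC}$, the value $e=E_G(\rho_{AC})$ lies in $[0,1-1/n]$ and satisfies*

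$$
\max\{Q(\rho_A),Q(\rho_C)\}-Q(\rho_{AC})\ \le\ \Phi_n(e)\ \le\ e. \tag{7}
$$

*For $e>0$, the first inequality is an equality exactly when $\rho_{AC}$ is pure with Schmidt probabilities $(1-e,e/(n-1),\ldots,e/(n-1))$.*

When the left side $\Delta$ of (7) is positive, inversion gives $E_G\ge\Phi_n^{-1}(\Delta)$. By the equality cases, no larger function of $\Delta$ and $n$ is a valid lower bound. Section 4.4 recovers the guessing bound of [2] as a special case.

### 1.3. Strategy of the proof and earlier work

The proofs in [2,4] use convexity of the entropy gained under pinching. For a partial trace, the gain $Q(\mathcal N(\rho))-Q(\rho)$ is not convex. A second proof of subadditivity in [2] compares the kernels in (1) at each fixed parameter, but the corresponding pointwise form of (5) is false, even classically. Section 5.3 gives both examples.

We instead start from the shifted entropies

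$$
S_s(\rho)=\log(1+s)-\operatorname{Tr}\rho\log(\rho+s),\qquad s\ge0, \tag{8}
$$

where $S_0$ is the von Neumann entropy. We show that their gain under any positive trace-preserving map is convex along differences of two rank-one positive operators. This restricted convexity suffices for Jensen's inequality on pure decompositions. Rescaling the pure states then allows a different shift for each outcome. That freedom is the essential step in passing to subentropy: it lets us average the level sets of the log-determinants, and (1) behaves convexly under this average.

Several ingredients come from earlier work. Coles [5] proved firm subadditivity of $1-\operatorname{Tr}\rho^2$ using the fact that a difference of two pure states has at most one eigenvalue of each sign. We combine this observation with an integral formula of the kind introduced by Frenkel [9] and developed by Hirche and Tomamichel [10]. Our derivation of the formula follows the eigenvalue counting of Yoeli and Gour [11]. Moving weight between two coordinates at a time is the device used in pipage rounding [12], and averaging level sets is the classical averaging of quantile functions. The passage from Theorem 1 to Theorem 2 by purification follows [5, Theorem 2].

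At $e=0$, inequality (7) follows from the majorization criterion of Nielsen and Kempe [13]. The closest quantitative relative is the Mintert–Buchleitner bound on concurrence in terms of purities [14], which we extend to Tsallis orders $1<p<2$. Quantitative forms of ordinary subadditivity for $Q$ appear in [2,4,15]. We do not claim that the remainder $\Gamma$ is optimal.

Section 2 introduces a class of entropies to which the proof applies. Section 3 proves the trace inequality, and Section 4 deduces the main theorems. Section 5 treats other entropies and gives the counterexamples.

## 2. A class of entropies with an integral representation

Fix a nonzero finite positive measure $m$ on $(0,1]$. For a state $\rho$ and $s>0$, set

$$
L_\rho(s)=\int\operatorname{Tr}\bigl[\rho(s+\theta\rho)^{-1}\bigr]\,m(d\theta),\qquad
w_\rho=e^{-L_\rho},\qquad u_\rho=L_\rho-L_0. \tag{9}
$$

The subscript $0$ again refers to a pure state. Let $Q_m$ and $\Gamma_m$ be the integrals in (1) and (2) formed with these kernels. They depend only on nonzero spectra. For Lebesgue measure, $L_\rho(s)=\log\det(I+\rho/s)$, so $Q_m=Q$ and $\Gamma_m=\Gamma$. We will prove Theorems 1 and 2 for every $m$.

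**Lemma 4 (Properties of the kernels).** *The function $w_\rho(s)$ takes values in $(0,1)$, is continuous and increasing in $s$, and is convex in $\rho$. The function $u_\rho$ vanishes if $\rho$ is pure. Otherwise it is positive, continuous, and strictly decreasing. For every $s\ge0$,*

$$
\int_s^\infty u_\rho(r)\,dr=\int S_{s/\theta}(\rho)\,m(d\theta)<\infty. \tag{10}
$$

*Proof.* The integrand defining $L_\rho(s)$ is positive, continuous and decreasing in $s$, and at most $1/s$. It is concave in $\rho$ because $x\mapsto x/(s+\theta x)$ is concave. This gives the assertions about $w_\rho$.

If $\rho$ has eigenvalues $\lambda_i$, then

$$
u_\rho(s)=\int\sum_i\lambda_i\Bigl[\frac1{s+\theta\lambda_i}-\frac1{s+\theta}\Bigr]m(d\theta)
=\int\sum_i\frac{\theta\lambda_i(1-\lambda_i)}{(s+\theta\lambda_i)(s+\theta)}\,m(d\theta).
$$

The second expression gives the sign and monotonicity. Integrating the first by Tonelli's theorem gives (10), since

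$$
S_{s/\theta}(\rho)=\sum_i\lambda_i\log\frac{s+\theta}{s+\theta\lambda_i}.
$$

At $s=0$ the value of (10) is $m((0,1])\,S_0(\rho)$, which is finite. ∎

We have $0\le w_0-w_\rho=w_0(1-e^{-u_\rho})\le u_\rho$. Hence $Q_m$ and $\Gamma_m$ are finite and nonnegative, and $\Gamma_m(\rho,\tau)>0$ exactly when both states are mixed. Subtracting the definitions gives

$$
Q_m(\tau)-\Gamma_m(\rho,\tau)=\int_0^\infty w_\rho\Bigl(1-\frac{w_\tau}{w_0}\Bigr)ds
=\int_0^\infty w_\rho\,(1-e^{-u_\tau})\,ds. \tag{11}
$$

By Lemma 4, this quantity is concave in $\tau$.

## 3. A trace inequality for pure decompositions

Throughout this section, $\mathcal N$ is positive and trace-preserving. For a matrix $M\ge0$ of any trace, define

$$
G(M)=\operatorname{Tr}f(M)-\operatorname{Tr}f(\mathcal N(M)),\qquad f(x)=x\log(1+x).
$$

For a state $\tau$ and $s>0$, the definition (8) gives

$$
S_s(\mathcal N(\tau))-S_s(\tau)=s\,G(\tau/s). \tag{12}
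$$

### 3.1. Convexity along differences of pure states

For a Hermitian matrix $Y$ and $a>0$, let $N_a(Y)$ be the number of eigenvalues greater than $a$, and let $\Sigma_a(Y)$ be their sum. Both count multiplicities.

**Lemma 5 (Second derivative).** *For $M\ge0$ and Hermitian $X$,*

$$
\frac{d^2}{dt^2}\operatorname{Tr}f(M+tX)\Big|_{t=0}
=2\int_0^\infty\bigl[\Sigma_a(X-aM)+\Sigma_a(-X-aM)\bigr]\,da. \tag{13}
$$

*Proof.* For $x>-1$,

$$
f(x)=x-\log(1+x)+\int_1^\infty\Bigl[\frac xv-\log\Bigl(1+\frac xv\Bigr)\Bigr]dv.
$$

Put $X_v=(M+v)^{-1/2}X(M+v)^{-1/2}$ and

$$
h(v)=\operatorname{Tr}X_v^2=-\frac{d^2}{dt^2}\log\det(M+tX+v)\Big|_{t=0}.
$$

After substituting $M+tX$ for $x$ and taking the trace, the integrand and its first two derivatives in $t$ are $O(v^{-2})$, uniformly for small $t$. We may therefore differentiate under the integral. The left side of (13) equals $h(1)+\int_1^\infty h(v)\,dv$.

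The matrices $\pm X-a(M+v)$ and $\pm X_v-a$ are congruent. Sylvester's law of inertia gives $N_{av}(\pm X-aM)=N_a(\pm X_v)$. Applying $x^2=2\int_0^{|x|}a\,da$ to each eigenvalue of $X_v$ yields

$$
h(v)=2\sum_{\pm}\int_0^\infty a\,N_{av}(\pm X-aM)\,da.
$$

Also, one eigenvalue at a time,

$$
\Sigma_a(Y)=a\,N_a(Y)+\int_1^\infty a\,N_{av}(Y)\,dv.
$$

Tonelli's theorem now gives (13). ∎

A channel can increase $\Sigma_a$ by merging several small positive eigenvalues into one above the threshold. This cannot happen when there is only one positive eigenvalue.

**Lemma 6 (Jensen's inequality for rank-one operators).** *If $P_y\ge0$ are matrices of rank one and $(p_y)$ is a probability vector, then*

$$
G\Bigl(\sum_yp_yP_y\Bigr)\le\sum_yp_y\,G(P_y). \tag{14}
$$

*The traces of the $P_y$ need not be equal.*

*Proof.* First let $Y$ be Hermitian with at most one positive eigenvalue. Write $Y_+$ for its positive part and $\lambda=\operatorname{Tr}Y_+$. Since $\mathcal N(Y)\le\mathcal N(Y_+)$ and $\mathcal N(Y_+)\ge0$, the positive eigenvalues of $\mathcal N(Y)$ sum to at most $\lambda$. If $\lambda\le a$, none of them exceeds $a$. If $\lambda>a$, then $\Sigma_a(Y)=\lambda$. In both cases,

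$$
\Sigma_a(\mathcal N(Y))\le\Sigma_a(Y). \tag{15}
$$

Now let $X=P_1-P_2$ and $M\ge0$. We have $X-aM\le P_1$ and $-X-aM\le P_2$. By Weyl's monotonicity principle, each of these two matrices has at most one positive eigenvalue. Apply Lemma 5 to $(M,X)$ and to $(\mathcal N(M),\mathcal N(X))$, and compare the integrands using (15). This shows that $G$ is convex on every segment of positive semidefinite matrices parallel to $P_1-P_2$.

We prove (14) by induction on the number of positive weights. For one weight it is an equality. Otherwise relabel so that $p_1,p_2>0$, and replace these weights by $p_1+t$ and $p_2-t$, where $-p_1\le t\le p_2$. The left side of (14) minus the right side is convex in $t$. At each endpoint there are fewer positive weights, so the difference is nonpositive there. It is therefore nonpositive at $t=0$. ∎

### 3.2. A separate shift for each outcome

**Proposition 7 (Comparison of shifted entropies).** *Let $q_y,\psi_y,\rho,\sigma_y,\sigma$ be as in Theorem 1. For any numbers $s_y\ge0$, with $\bar s=\sum_yq_ys_y$,*

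$$
S_{\bar s}(\sigma)-S_{\bar s}(\rho)\le\sum_yq_y\,S_{s_y}(\sigma_y). \tag{16}
$$

*Proof.* By continuity, assume that all $s_y>0$. Take $P_y=\psi_y/s_y$ and $p_y=q_ys_y/\bar s$. The weights sum to one, and $\sum_yp_yP_y=\rho/\bar s$. Multiplying (14) by $\bar s$ gives

$$
\bar s\,G(\rho/\bar s)\le\sum_yq_ys_y\,G(\psi_y/s_y).
$$

This is (16), by (12) and the identity $S_s(\psi_y)=0$. ∎

## 4. Preprocessing, firm subadditivity, and entanglement

### 4.1. Averaging level sets

Through (10), Proposition 7 controls tail integrals of $u_\sigma-u_\rho$. With equal shifts, it compares them with the tails of $\sum_yq_yu_{\sigma_y}$. This is insufficient, because $1-e^{-u}$ is concave and Jensen's inequality then has the wrong direction. Unequal shifts allow us to average the inverse functions instead.

**Lemma 8 (Comparison through level sets).** *Let $(q_y)$ be a finite probability vector with positive entries, and let $\delta$ and $u_y$ be integrable on $(0,\infty)$. Suppose each $u_y$ is either identically zero or positive, continuous, and strictly decreasing. Assume that*

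$$
\int_{\sum_yq_ys_y}^\infty\delta\,ds\le\sum_yq_y\int_{s_y}^\infty u_y\,ds\qquad\text{for all }s_y\ge0. \tag{17}
$$

*Then every nondecreasing function $w:(0,\infty)\to[0,1]$ satisfies*

$$
\int_0^\infty w\,(1-e^{-\delta})\,ds\le\sum_yq_y\int_0^\infty w\,(1-e^{-u_y})\,ds. \tag{18}
$$

*Proof.* For $c>0$, the set $\{u_y>c\}$ is a bounded interval $(0,r_y(c))$, possibly empty. The function $r_y$ is continuous and nonincreasing, and tends to zero as $c\to\infty$. Unless $u_y=0$, it tends to infinity as $c\to0$. Define

$$
\bar r(c)=\sum_yq_yr_y(c),\qquad \bar u(s)=\bigl|\{c>0:\bar r(c)>s\}\bigr|.
$$

Then $\bar u$ is nonnegative and nonincreasing, and $\{\bar u>c\}=(0,\bar r(c))$. It is integrable, since $\int\bar u=\int\bar r=\sum_yq_y\int u_y$.

For $c_0>0$, slicing the region under the graph horizontally gives

$$
\int_{r_y(c_0)}^\infty u_y\,ds=\int_0^{c_0}\bigl[r_y(c)-r_y(c_0)\bigr]\,dc.
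$$

The same identity holds for $\bar u$ and $\bar r$. Thus, for $s_y=r_y(c_0)$, the right side of (17) equals $\int_{\bar r(c_0)}^\infty\bar u$. If some $u_y$ is nonzero, then $\bar r$ takes every positive value, and hence

$$
\int_s^\infty(\delta-\bar u)\le0\qquad\text{for all }s\ge0,
$$

the case $s=0$ following by a limit. If all $u_y$ vanish, the same conclusion follows from (17) with equal shifts.

Let $v:(0,\infty)\to[0,1]$ be nondecreasing. Each set $\{v>t\}$ is empty or a half-line, so

$$
\int_0^\infty v\,(\delta-\bar u)\,ds=\int_0^1\!\int_{\{v>t\}}(\delta-\bar u)\,ds\,dt\le0. \tag{19}
$$

Concavity gives the pointwise tangent bound

$$
1-e^{-\delta}\le1-e^{-\bar u}+e^{-\bar u}(\delta-\bar u).
$$

Multiply by $w$, integrate, and apply (19) to the nondecreasing function $v=we^{-\bar u}$. The left side of (18) is thus at most $\int w(1-e^{-\bar u})$.

Finally, $W(r)=\int_0^rw\,ds$ is convex. Using $1-e^{-x}=\int_0^xe^{-c}\,dc$, Tonelli's theorem, and Jensen's inequality, we obtain

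$$
\begin{aligned}
\int_0^\infty w\,(1-e^{-\bar u})\,ds
&=\int_0^\infty e^{-c}\,W(\bar r(c))\,dc\\
&\le\sum_yq_y\int_0^\infty e^{-c}\,W(r_y(c))\,dc
=\sum_yq_y\int_0^\infty w\,(1-e^{-u_y})\,ds.
\end{aligned}
$$

This proves (18). ∎

### 4.2. The preprocessing bound

*Proof of Theorem 1, for every $Q_m$.* Put $\delta=u_\sigma-u_\rho=L_\sigma-L_\rho$ and $u_y=u_{\sigma_y}$. By Lemma 4, these functions have the regularity required in Lemma 8. Apply (16) with shifts $s_y/\theta$ and integrate against $m(d\theta)$. By (10), the result is (17).

Since $w_\sigma=w_\rho e^{-\delta}$, Lemma 8 with $w=w_\rho$ and identity (11) give

$$
Q_m(\sigma)-Q_m(\rho)=\int_0^\infty w_\rho\,(1-e^{-\delta})\,ds
\le\sum_yq_y\bigl[Q_m(\sigma_y)-\Gamma_m(\rho,\sigma_y)\bigr]. \tag{20}
$$

Rearranging proves (4).

Suppose that the outer terms of (4) agree and $\rho$ is mixed. Every $\Gamma_m(\rho,\sigma_y)$ then vanishes, so every $\sigma_y$ is pure and $Q_m(\sigma)=Q_m(\rho)$. Now $\bar u=0$, and (19) gives

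$$
0=\int_0^\infty w_\rho\,(1-e^{-\delta})\,ds\le\int_0^\infty w_\rho\,\delta\,ds\le0.
$$

Because $1-e^{-x}<x$ for $x\ne0$ and $w_\rho>0$, continuity forces $L_\sigma=L_\rho$. For $s>1$,

$$
L_\rho(s)=\sum_{k\ge1}\frac{(-1)^{k-1}}{s^k}\operatorname{Tr}\rho^k\int\theta^{k-1}m(d\theta).
$$

All moments of $m$ are positive, so $\operatorname{Tr}\sigma^k=\operatorname{Tr}\rho^k$ for every $k\ge1$. The nonzero spectra therefore agree.

Conversely, if $\rho$ is pure, all $\psi_y$ coincide and both outer terms vanish. In the other stated case, both equal $Q_m(\rho)$. ∎

### 4.3. Firm subadditivity by purification

*Proof of Theorem 2, for every $Q_m$.* Let $|\Psi\rangle_{ABC}$ purify $\rho_{AB}$. Write $F_y=\sum_k|f_{yk}\rangle\langle f_{yk}|$, and define weights and unit vectors on $AC$ by

$$
\langle f_{yk}|_B\,|\Psi\rangle=\sqrt{q_{yk}}\,|\psi_{yk}\rangle.
$$

With $\tau_{yk}=\operatorname{Tr}_C\psi_{yk}$, we have

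$$
\rho_{AC}=\sum_{y,k}q_{yk}\psi_{yk},\qquad q_y\rho_A^y=\sum_kq_{yk}\tau_{yk}.
$$

Apply (20) to this ensemble with $\mathcal N=\operatorname{Tr}_A$. By the Schmidt decomposition, the states $\rho_{AC}$, $\rho_C$, and $\operatorname{Tr}_A\psi_{yk}$ have the nonzero spectra of $\rho_B$, $\rho_{AB}$, and $\tau_{yk}$, respectively. Hence

$$
Q_m(A|B)\le\sum_{y,k}q_{yk}\bigl[Q_m(\tau_{yk})-\Gamma_m(\rho_B,\tau_{yk})\bigr].
$$

The bracket is concave in $\tau_{yk}$ by (11). Combining the terms with the same $y$ proves (5).

Suppose that the outer terms of (5) agree and $\rho_B$ is mixed. The remainders vanish, so every $\rho_A^y$ is pure and $Q_m(A|B)=0$. Every $\tau_{yk}$ is then pure. Writing $j$ for the pair $(y,k)$, we have $|\psi_j\rangle=|a_j\rangle\otimes|c_j\rangle$.

This ensemble attains equality in Theorem 1, so $\rho_C$ and $\rho_{AC}$ have the same nonzero spectrum. In particular,

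$$
0=\operatorname{Tr}\rho_C^2-\operatorname{Tr}\rho_{AC}^2
=\sum_{i,j}q_iq_j\,|\langle c_i|c_j\rangle|^2\bigl(1-|\langle a_i|a_j\rangle|^2\bigr).
$$

Thus $c_i\perp c_j$ unless $a_i$ and $a_j$ are collinear. Grouping collinear vectors gives $\rho_{AC}=\sum_x|a_x\rangle\langle a_x|\otimes C_x$, where the support projections $\Pi_x$ of the $C_x$ are mutually orthogonal.

The vector $\Pi_x|\Psi\rangle$ has a marginal of rank one on $A$, so it equals $|a_x\rangle\otimes|\phi_x\rangle_{BC}$ for some $\phi_x$. These vectors sum to $|\Psi\rangle$. Tracing out $C$ gives (6), with $B_x=\operatorname{Tr}_C|\phi_x\rangle\langle\phi_x|$. For $x\ne z$, the relation $\Pi_x\rho_{AC}\Pi_z=0$ implies $\operatorname{Tr}_B|\phi_x\rangle\langle\phi_z|=0$. The squared Hilbert–Schmidt norm of this last operator is $\operatorname{Tr}(B_xB_z)$. The supports of the $B_x$ are therefore orthogonal.

Conversely, if $\rho_B$ is pure, then $\rho_{AB}=\rho_A\otimes\rho_B$ and both outer terms equal $Q_m(\rho_A)$. A state of the form (6) has the same nonzero spectrum as $\rho_B$. If its posteriors are pure, both outer terms vanish. ∎

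Purification also gives a bound on correlations in which the subentropy of either party may be used.

**Corollary 9 (Correlations with a random measurement).** *Let $\omega_{BC}$ be any state. Measure $B$ with a fixed POVM, obtaining $Y$. Measure $C$ in an independent Haar-random basis $U$, obtaining $Z$. Then*

$$
I(Y;U,Z)\le\min\{Q(\omega_B),Q(\omega_C)\}.
$$

*Proof.* By (3), the mutual information equals $Q(\omega_C)-\sum_yq_yQ(\omega_C^y)$, which is at most $Q(\omega_C)$. Refining the POVM cannot decrease mutual information, so assume that its effects have rank one. After purifying $\omega_{BC}$ with a system $A$, the POVM prepares a pure ensemble on $AC$. Theorem 1 with $\mathcal N=\operatorname{Tr}_A$ gives the bound $Q(\omega_{AC})=Q(\omega_B)$. ∎

Thus the ensemble that a random measurement of $C$ prepares on $B$ has accessible information at most $Q(\omega_B)$. For pure $\omega_{BC}$ this is the Scrooge ensemble, which attains the bound [1]. For mixed $\omega_{BC}$, the general estimate supplied by Holevo's theorem is the larger quantity $S_0(\omega_B)$.

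### 4.4. The sharp entanglement bound

We use the following classical inequality [2, Lemma 8]. For probability vectors $b^y$ with $n$ entries,

$$
\sum_yq_yQ(b^y)\le\Phi_n\Bigl(\sum_yq_y\bigl(1-\max_xb^y_x\bigr)\Bigr). \tag{21}
$$

*Proof of Theorem 3.* By symmetry, assume that $Q(\rho_C)\ge Q(\rho_A)$. Choose a decomposition attaining $E_G(\rho_{AC})$, which exists by compactness and Carathéodory's theorem. Let $b^y$ be the vector of $n$ Schmidt probabilities of $\psi_y$. Its largest entry is at least $1/n$, so $e\le1-1/n$. Theorem 1 with $\mathcal N=\operatorname{Tr}_A$, followed by (21), gives

$$
Q(\rho_C)-Q(\rho_{AC})\le\sum_yq_yQ(b^y)\le\Phi_n(e).
$$

If $e>0$, some $\operatorname{Tr}_A\psi_y$ is mixed. Equality in the first step then forces $\rho_{AC}$ to be pure, by Theorem 1. For a pure state, the left side is $Q(b)$, where $b$ is its Schmidt vector and $\max_xb_x=1-e$. Average $b$ over permutations that fix one largest entry. Since $Q$ is symmetric and strictly concave [2, Section 2], $Q(b)=\Phi_n(e)$ holds exactly when the other entries are equal. ∎

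To recover the guessing bound, let $\rho_{XB}$ be a classical–quantum state with $n$ labels, and purify it with a system $C$ of dimension at least $n$. Rank-one POVMs on $B$ prepare pure decompositions of $\rho_{XC}$, and every pure decomposition is prepared by some POVM on $B$ [16]. The Schmidt probabilities of the prepared states are the posterior probabilities of the labels. Refining a POVM cannot increase the guessing error, so

$$
E_G(\rho_{XC})=1-p_{\mathrm{guess}},\qquad Q(\rho_C)-Q(\rho_{XC})=Q(X|B).
$$

Thus (7) contains the inequality $Q(X|B)\le\Phi_n(1-p_{\mathrm{guess}})$ of [2, Theorem 1].

## 5. Other entropies and limits of the comparison

### 5.1. The Nichols–Wootters family and ancillary states

Nichols and Wootters [17, Equation (46)] interpolate between entropy and subentropy by

$$
\mathcal R_\alpha(\rho)=-\frac1{2\pi i\alpha}\oint(\log z)\,
\frac{\det(I-(1-\alpha)\rho/z)}{\det(I-\rho/z)}\,dz,\qquad0<\alpha\le1.
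$$

The contour encloses the nonzero eigenvalues and avoids $(-\infty,0]$. One has $\mathcal R_1=Q$, and $\mathcal R_\alpha$ tends to the von Neumann entropy as $\alpha\to0$.

**Corollary 10 (Further firmly subadditive entropies).** *The inequalities between the outer terms of (4) and (5) hold, with the same equality cases, when $Q$ is replaced by either of the following:*

1. *$\mathcal R_\alpha$, for $0<\alpha\le1$;*
2. *$\rho\mapsto Q(\rho\otimes\nu)-Q(\nu)$, for a fixed state $\nu$.*

*Proof.* It suffices to identify each functional as a positive multiple of some $Q_m$.

For the first, let $m$ be Lebesgue measure on $(1-\alpha,1]$. Then $w_\rho(s)$ is the determinant ratio above at $z=-s$. Enlarge the contour to enclose $1$ and subtract the integrand of a pure state, whose integral is zero. The difference of the two ratios is bounded near zero. It is $O(z^{-2})$ at infinity because the traces agree. Deforming the contour onto the two sides of the negative axis gives $\mathcal R_\alpha=Q_m/\alpha$.

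For the second, let $m$ be the sum of the Lebesgue measures on $(0,\nu_k]$, where $\nu_k$ are the positive eigenvalues of $\nu$. Then $L_\rho(s)=\log\det(I+\rho\otimes\nu/s)$. Formula (1) gives $Q_m(\rho)=Q(\rho\otimes\nu)-Q(\nu)$. ∎

The first part strengthens the subadditivity of $\mathcal R_\alpha$, which follows from [4]. The second extends the posterior comparison in [2, Proposition 25] to quantum labels.

### 5.2. Tsallis entropies

The Tsallis entropy $T_p(\rho)=(1-\operatorname{Tr}\rho^p)/(p-1)$ is subadditive for every $p>1$ [18]. Coles [5, Sections V and VI] proved firm subadditivity at $p=2$, found numerical violations for $2.005<p<2.995$, and left the ranges $1<p<2$ and $p\ge3$ open. Proposition 7 settles the first range with a stronger inequality.

**Theorem 11 (Tsallis orders below three).** *For $1<p\le2$, every state $\rho_{AB}$ and every POVM on $B$ satisfy*

$$
T_p(\rho_{AB})-T_p(\rho_B)\le\Bigl(\sum_yq_y\,T_p(\rho_A^y)^{1/p}\Bigr)^{p}\le\sum_yq_y\,T_p(\rho_A^y). \tag{22}
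$$

*For each $2<p<3$, the inequality between the outer terms fails for some state of two qubits and some POVM.*

*Proof.* Let $1<p<2$. Integration by parts and the beta integral give

$$
\int_0^\infty\log(1+x/s)\,s^{p-2}\,ds=\frac{\pi\,x^{p-1}}{(p-1)\sin(\pi(p-1))}.
$$

Consequently, for $z>0$,

$$
\int_0^\infty S_{zs}(\tau)\,s^{p-2}\,ds=\frac{\pi\,z^{1-p}}{\sin(\pi(p-1))}\,T_p(\tau).
$$

Take $s_y=z_ys$ in (16), where $z_y>0$ and $\sum_yq_yz_y=1$, and integrate against $s^{p-2}ds$. This gives

$$
T_p(\sigma)-T_p(\rho)\le\sum_yq_yz_y^{1-p}\,T_p(\sigma_y).
$$

Choose $z_y$ proportional to $(T_p(\sigma_y)+\varepsilon)^{1/p}$ and let $\varepsilon\downarrow0$. We obtain

$$
T_p(\sigma)-T_p(\rho)\le\Bigl(\sum_yq_y\,T_p(\sigma_y)^{1/p}\Bigr)^p, \tag{23}
$$

which extends to $p=2$ by continuity. The functional $T_p^{1/p}$ is concave and depends only on the nonzero spectrum. The purification and refinement in Section 4.3 therefore turn (23) into the first inequality of (22). The second is Jensen's inequality.

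Now let $2<p<3$. Let $A$ be a uniform classical bit, and let $B$ carry one of two pure qubit states with overlap $r\in(0,1)$. The nonzero spectra of $\rho_{AB}$ and $\rho_B$ are $(1/2,1/2)$ and $((1+r)/2,(1-r)/2)$. Under the Helstrom measurement, both posteriors have spectrum $(1-e,e)$, where $e=(1-\sqrt{1-r^2})/2$. As $r\to0$,

$$
\begin{aligned}
(p-1)\bigl[T_p(\rho_{AB})-T_p(\rho_B)\bigr]&=2^{-p}p(p-1)\,r^2+O(r^4),\\
(p-1)\,T_p(1-e,e)&=\tfrac14p\,r^2+O(r^4).
\end{aligned}
$$

The strictly convex function $2^{p-2}$ agrees with $p-1$ at $p=2$ and $p=3$, so it is smaller between them. The first coefficient therefore exceeds the second, and the inequality fails for small $r$. ∎

For $p=2$ and $\mathcal N$ a partial trace, (23) is the Mintert–Buchleitner bound [14]. As $p\downarrow1$, it becomes the bound of coherent information by entanglement of formation.

### 5.3. Two counterexamples

Purity of the inputs cannot be dropped from the statement that preprocessing does not increase (3). Take the equiprobable states $|y\rangle\langle y|\otimes I/2$, for $y=0,1$, and discard the second qubit. Since $Q(I_2/2)=\log2-1/2$ and $Q(I_4/4)=\log4-13/12$, the information rises from $\log2-7/12$ to $\log2-1/2$. Equivalently, the gain $Q(\mathcal N(\rho))-Q(\rho)$ violates convexity at this mixture.

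Integration over $s$ is also necessary. Let $B$ be a classical bit with distribution $(1-\varepsilon,\varepsilon)$. Let $A$ be deterministic given $B=0$ and a uniform bit given $B=1$, and measure $B$ in its classical basis. For the kernels in (1) at $s=\varepsilon$,

$$
w_{\rho_B}-w_{\rho_{AB}}=\varepsilon\Bigl(\frac12-\frac49\Bigr)=\frac{\varepsilon}{18},
\qquad
\sum_yq_y\bigl(w_0-w_{\rho_A^y}\bigr)\le\varepsilon\,w_0(\varepsilon)<\varepsilon^2.
$$

Thus the pointwise form of firm subadditivity fails for $0<\varepsilon\le1/18$, although the pointwise form of subadditivity holds for all states [2, Proposition 17].

## 6. Discussion

Subentropy was introduced as a lower bound on the accessible information of a pure ensemble. Theorem 1 shows that it is also a maximum: it is the most that a Haar-random measurement can learn after any channel. In terms of bipartite states, subentropy satisfies Coles's intermediate inequality even though it violates strong subadditivity. Subadditivity and the sharp guessing bound both follow, and the latter extends to geometric entanglement.

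The argument uses the map only through the fact that it cannot increase the trace of a positive part. This explains why complete positivity is unnecessary. Purity of the inputs enters through the single positive eigenvalue in Lemma 6.

Three questions are left unresolved. Our method does not cover Tsallis orders $p\ge3$, the second range in Coles's question. It also does not cover the dimension-dependent Nichols–Wootters entropies whose subadditivity is proved in [4], only their averages $\mathcal R_\alpha$. Finally, Theorem 3 is sharp given one difference of subentropies, but it does not determine the least geometric entanglement compatible with the full local and global spectra.

## References

1. Jozsa, R.; Robb, D.; Wootters, W.K. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A* **1994**, *49*, 668.
2. Patil, P. Quantum subentropy: Subadditivity and sharp bounds on discrimination error. arXiv:2611.30220, 2026.
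3. Datta, N.; Dorlas, T.; Jozsa, R.; Benatti, F. Properties of subentropy. *J. Math. Phys.* **2014**, *55*, 062203.
4. Zhang, L.; Zhang, W.; Ma, H. Subadditivity and the failure of strong subadditivity in the Nichols–Wootters family of entropies. arXiv:2611.15431, 2026.
5. Coles, P.J. Non-negative discord strengthens the subadditivity of quantum entropy functions. arXiv:1101.1717, 2011.
6. Jozsa, R.; Mitchison, G. Symmetric polynomials in information theory: Entropy and subentropy. *J. Math. Phys.* **2015**, *56*, 062201.
7. Wei, T.-C.; Goldbart, P.M. Geometric measure of entanglement and applications to bipartite and multipartite quantum states. *Phys. Rev. A* **2003**, *68*, 042307.
8. Streltsov, A.; Kampermann, H.; Bruß, D. Linking a distance measure of entanglement to its convex roof. *New J. Phys.* **2010**, *12*, 123004.
9. Frenkel, P.E. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* **2023**, *7*, 1102.
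10. Hirche, C.; Tomamichel, M. Quantum Rényi and $f$-divergences from integral representations. *Commun. Math. Phys.* **2024**, *405*, 208.
11. Yoeli, G.; Gour, G. A half-page proof of Frenkel's integral formula. arXiv:2612.06196, 2026.
12. Ageev, A.A.; Sviridenko, M.I. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* **2004**, *8*, 307.
13. Nielsen, M.A.; Kempe, J. Separable states are more disordered globally than locally. *Phys. Rev. Lett.* **2001**, *86*, 5184.
14. Mintert, F.; Buchleitner, A. Observable entanglement measure for mixed quantum states. *Phys. Rev. Lett.* **2007**, *98*, 140505.
15. Zhang, L.; Zhang, W.; Ma, H. A sharp comparison of subentropy and linear-entropy gaps. arXiv:2611.35714, 2026.
16. Hughston, L.P.; Jozsa, R.; Wootters, W.K. A complete classification of quantum ensembles having a given density matrix. *Phys. Lett. A* **1993**, *183*, 14.
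17. Nichols, S.R.; Wootters, W.K. Between entropy and subentropy. *Quantum Inf. Comput.* **2003**, *3*, 1; arXiv:quant-ph/0207010.
18. Audenaert, K.M.R. Subadditivity of $q$-entropies for $q>1$. *J. Math. Phys.* **2007**, *48*, 083507.
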